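# Auditing by Proxy: The Exact Range of the Bias When Protected Class Is Imputed

Claude

*Autonomous unpublished manuscript*

## Abstract

When a protected class is not recorded, outcome disparities are estimated by thresholding a probabilistic proxy or by weighting with it. Chen, Kallus, Mao, Svacha and Udell expressed the biases of these estimators through unobservable terms. For two classes, they signed the bias of thresholding when four such terms agree in direction. We determine the exact range of both biases under arbitrary upper and lower bounds on those terms, at any collection of thresholds and for any number of classes. For two classes whose outcomes are monotone in the proxy, we give the range in closed form, with a finite-sample confidence interval that converges to it. In the same setting we find the best possible multiplicative bounds on the thresholded estimator. They depend only on the distribution of the proxy, so an optimal threshold can be chosen without labels.

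## 1 Introduction

Lenders, insurers and health plans are often required to show that their decisions do not disadvantage a protected class, even when they hold no record of who belongs to it. Auditors then predict membership from variables such as surname and address. The disparity they report is in general biased, and both the direction and the size of that bias matter for compliance.

### 1.1 Bias of assessments based on imputed membership

Chen et al. [3] gave the first analysis of this bias. For two classes, their Theorem 3.3 writes the bias of the thresholded estimator in terms of outcome differences within locations and across locations. Their Corollary 3.4 deduces overestimation when four sign conditions hold together. This does not give the size of the bias, or its sign when the terms conflict. In their mortgage data the terms do conflict, as only one of the four conditions holds. They also leave open how to choose the threshold without labels.

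Kallus, Mao and Zhou [11] characterized the disparities compatible with the data when the bias terms are unrestricted, extending the bounds of Duncan and Davis [5]. The work closest to ours is that of Elzayn et al. [7, 8], which uses sign restrictions in the manner of Manski and Pepper [13]. For two classes, they show that if two averaged covariances are nonnegative, the disparity lies between the weighted estimate and a regression slope. Intersecting this interval with the unrestricted bounds is sharp under those assumptions. They handle more classes by comparing one class with the rest.

Moon [15] imposes shape restrictions on aggregate data through numerical optimization. McCartan et al. [14] and Kurbucz [12] obtain point identification from exclusion restrictions, and [12, 17] describe how hard labels distort regression coefficients.

**Main results.** Our contributions are as follows.

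1. We characterize exactly the group means compatible with any bounds on the bias terms of [3], for any number of classes (Theorem 3.1). The hypotheses of [3] and the unrestricted setting of [11] are special cases. The result gives the exact range of the bias and a necessary and sufficient condition for overestimation (Corollary 3.2).
2. For two classes, we evaluate the range when the across-location conditions of [3] hold at every threshold (Corollary 3.3), and when outcomes are monotone (Theorem 3.4). These assumptions are stronger than their averaged counterparts in [7, 8]. In return, our upper bound is strictly below the regression slope whenever the observed regression is nonlinear. Our interval can be a single point when that of [8] does not even sign the bias.
3. We give a confidence interval for the monotone case that is valid at every sample size and converges to the exact range without smoothness assumptions (Corollary 3.5).
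4. We find the exact range of the ratio of thresholded to true disparity over monotone populations, for every proxy distribution. This determines the optimal threshold (Theorem 3.6).

## 2 Evaluating a binary decision with a proxy

There are three variables.

- **Decision** $Y\in\{0,1\}$, where $1$ is favorable.
- **Protected class** $A$, with $K\ge2$ values. These include an advantaged class $a$ and a disadvantaged class $b$.
- **Proxy variable** $Z$, with values in any measurable space.

Write $p_u=\mathbb P(A=u\mid Z)$, $\pi_u=\mathbb E p_u>0$ and $m=\mathbb E[Y\mid Z]$. As in [3], the auditor knows the true functions $p_u$ and observes iid copies of $(Y,Z)$. The mean group outcomes are $\mu(u)=\mathbb E[Y\mid A=u]$, and the demographic disparity is $\delta=\mu(a)-\mu(b)$.

### 2.1 The two estimators

Fix $q\in[\frac12,1)$ and impute $\hat A=u$ when $p_u>q$. We assume that $a$ and $b$ are each imputed with positive probability. The thresholded and weighted estimators converge to $\delta_q=\mu_q(a)-\mu_q(b)$ and $\delta_W=\mu_W(a)-\mu_W(b)$, where
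$$\mu_t(u)=\mathbb E[Y\mid p_u>t],\qquad \mu_W(u)=\mathbb E[p_uY]/\pi_u .$$

The within-location and across-location terms of [3], at a threshold $t\in(0,1)$, are
$$\begin{aligned}
\Delta_1(u,t)&=\mathbb E[Y\mid p_u>t,A\ne u]-\mathbb E[Y\mid p_u>t,A=u],\\
\Delta_2(u,t)&=\mathbb E[Y\mid p_u\le t,A=u]-\mathbb E[Y\mid p_u>t,A=u].
\end{aligned}$$
Each is defined when its conditioning events have positive probability. Put
$$P_u(t)=\mathbb P(A=u,p_u>t),\quad \alpha_u(t)=\mathbb P(A\ne u\mid p_u>t),\quad \beta_u(t)=\mathbb P(p_u\le t\mid A=u).$$
These three quantities are determined by the law of $p_u$. After collecting coefficients, the two theorems of [3] read
$$\mu_q(u)-\mu(u)=\alpha_u(q)\Delta_1(u,q)-\beta_u(q)\Delta_2(u,q),\tag{1}$$
$$\mu_W(u)-\mu(u)=-\mathbb E[\operatorname{Cov}(\mathbb I(A=u),Y\mid Z)]/\pi_u.\tag{2}$$

### 2.2 Restrictions on the bias terms

**Definition 2.1.** A *completion* is a law of $(Y,A,Z)$ that agrees with the law of $(Y,Z)$ and with the $p_u$. Equivalently, it is a family of functions $x_u=\mathbb P(Y=1,A=u\mid Z)$ with $0\le x_u\le p_u$ and $\sum_ux_u=m$.

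The conditional covariance in (2) is $x_u-p_um$, so bounding it is the same as bounding $x_u$.

**Definition 2.2.** A completion is *admissible* if it satisfies given restrictions of the following two kinds.

- **(R1)** $l_u\le x_u\le h_u$, where $l_u,h_u$ are functions of $Z$ with $0\le l_u\le h_u\le p_u$ and $\sum_ul_u\le m\le\sum_uh_u$. Taking $l_u=0$ and $h_u=p_u$ imposes nothing.
- **(R2)** Any collection, finite or infinite, of real bounds $\Delta_j(u,t)\ge d_j^-(u,t)$ or $\Delta_j(u,t)\le d_j^+(u,t)$ on terms that are defined.

Let $X_u(t)=\mathbb E[x_u\mathbb I(p_u>t)]$. By the law of total expectation,
$$X_u(t)=P_u(t)\,[\mu_t(u)-\alpha_u(t)\Delta_1(u,t)]=P_u(t)\,[\mu(u)-\beta_u(t)\Delta_2(u,t)].$$
For a completion with means $\mu$, (R2) therefore says $X_u^-(t)\le X_u(t)\le X_u^+(t)$, where
$$\begin{aligned}
X_u^-(t)&=P_u(t)\max\{\mu_t(u)-\alpha_u(t)d_1^+(u,t),\ \mu(u)-\beta_u(t)d_2^+(u,t)\},\\
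X_u^+(t)&=P_u(t)\min\{\mu_t(u)-\alpha_u(t)d_1^-(u,t),\ \mu(u)-\beta_u(t)d_2^-(u,t)\}.
\end{aligned}$$
An entry is omitted if its bound is not imposed. If no entry remains, we set $X_u^-(t)=-\infty$ or $X_u^+(t)=+\infty$ respectively. We also set $X_u^\pm(0)=\pi_u\mu(u)$ and $X_u^\pm(1)=0$. All of these are known functions of a candidate vector $\mu$.

**Definition 2.3.** A *band rule* $B$ assigns to each class a set $B_u=\bigcup_k(s_{uk},t_{uk}]\subseteq(0,1]$. The union is finite, possibly empty, and $s_{u1}<t_{u1}<s_{u2}<\cdots$. Define
$$\Phi(B)=\mathbb E\max\Big\{\sum_{u:\,p_u\in B_u}l_u,\ \ m-\sum_{u:\,p_u\notin B_u}h_u\Big\},\qquad 
C(B,\mu)=\sum_{u,k}\big[X_u^+(s_{uk})-X_u^-(t_{uk})\big].$$

Consider the approved people whose own class probability falls in their class's band. Then $\Phi(B)$ is the least mass they can have under (R1), and $C(B,\mu)$ is the most that (R2) allows.

### 2.3 A toy example

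**Example 2.4.** There are two classes and three equally large neighborhoods, with $p_a=(0.1,0.5,0.9)$ and $m=(0.4,0.7,0.7)$. At $q=0.8$ we have $\delta_q=0.3$.

Suppose that class $a$ is favored within each neighborhood, and that $\Delta_2(a,t)\le0\le\Delta_2(b,t)$ for all $t$. The two terms of (1) then pull in opposite directions, so [3] does not sign the bias. Nor does [8], whose interval for $\delta$ is $[0.16,0.375]$.

However, in the third neighborhood each class does at least as well as its overall mean. Thus $0.9\mu(a)+0.1\mu(b)\le0.7$. Since $\mu(a)+\mu(b)=1.2$, we get $\delta\le0.25$, so thresholding overestimates by at least $0.05$. This inequality comes from a band rule. The next section shows that band rules extract all the available information.

## 3 Exact bias of the thresholded and weighted estimators

Proofs are in Appendix A.

### 3.1 Any number of classes

Let $\mathcal M$ be the set of mean vectors of admissible completions.

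**Theorem 3.1.** *A vector $\mu\in\mathbb R^K$ belongs to $\mathcal M$ if and only if*

1. *$\sum_u\pi_u\mu(u)=\mathbb EY$;*
2. *$X_u^-(t)\le X_u^+(t)$ for all $u$ and $t$;*
3. *$\Phi(B)\le C(B,\mu)$ for every band rule $B$.*

*Suppose that the bounds in (R2) for class $u$ are all upper bounds, or are all lower bounds, or all concern one threshold. Then in condition 3 it suffices to take $B_u$ of the form $(0,t]$ or $(t,1]$, where $t$ is $0$, $1$ or a restricted threshold.*

Any sign pattern at a single threshold, as in [3], is thus settled by at most $4^K$ band rules, however large the proxy space is. With no restrictions, $2^K$ rules remain, and they describe the unrestricted set of [11]. The averaged covariance conditions of [8] are linear inequalities in $\mu$, so they can be added by intersection. The data refute the restrictions exactly when $\mathcal M$ is empty.

The proof adapts two classical tools, the cut conditions of Hoffman's circulation theorem [10] and Edmonds' greedy construction [6].

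**Corollary 3.2.** *Suppose $\mathcal M\neq\emptyset$. Then $\mathcal M$ is compact and convex. Let $\delta^-$ and $\delta^+$ be the minimum and maximum of $\mu(a)-\mu(b)$ on $\mathcal M$. Over admissible completions, the asymptotic biases of the two estimators range exactly over*
$$[\delta_q-\delta^+,\ \delta_q-\delta^-]\qquad\text{and}\qquad[\delta_W-\delta^+,\ \delta_W-\delta^-].$$
*Thresholding overestimates in every admissible completion if and only if some $K-1$ or fewer inequalities from conditions 2 and 3, together with condition 1 and $\mu\in[0,1]^K$, imply $\mu(a)-\mu(b)<\delta_q$.*

### 3.2 Two classes

For the rest of Section 3, let $K=2$, $S=p_a$ and $v=\pi_a\pi_b$. Then $\delta_W=\operatorname{Cov}(Y,S)/v$. The regression slope used in [7, 8] is $\delta_L=\operatorname{Cov}(Y,S)/\operatorname{Var}S$.

For $s,r\in[0,1]$, let $F(s)=\mathbb P(S\le s\mid A=a)$ and $G(r)=\mathbb P(S<r\mid A=b)$. Let $\Phi(s,r)$ be the value of $\Phi$ at $B_a=(0,s]$, $B_b=(1-r,1]$. Where the denominators are nonzero, define
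$$\Psi(s,r)=\frac{(\pi_aF(s)+\pi_bG(r))\,\mathbb EY-\Phi(s,r)}{v\,(G(r)-F(s))},\qquad 
W(t)=\frac{\operatorname{Cov}(Y,\mathbb I(S>t))}{\operatorname{Cov}(S,\mathbb I(S>t))}.$$
The ratio $W(t)$ is Wald's grouping slope [16].

**Corollary 3.3.** *Let (R2) consist of $\Delta_2(a,t)\le0\le\Delta_2(b,t)$, wherever these terms are defined. Let (R1) be arbitrary, and suppose $\mathcal M\ne\emptyset$. Then*
$$\delta^-=\sup_{G(r)<F(s)}\Psi(s,r),\qquad \delta^+=\inf_{G(r)>F(s)}\Psi(s,r).$$
*Moreover $\delta^+\le\inf_tW(t)\le\delta_L$. The last inequality is strict unless $\mathbb E[Y\mid S]$ is almost surely affine in $S$.*

### 3.3 Monotone populations

Call a population *monotone* if $\mathbb E[Y\mid A=u,S]=g_u(S)$ for nondecreasing functions $g_a\ge g_b$ from $[0,1]$ to $[0,1]$. Both classes then fare better where the advantaged class is more common, and the advantaged class fares at least as well at each score.

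This idealizes the pattern in the mortgage data of [3]. There $\Delta_2(a,q)$ has slightly the wrong sign, which Theorem 3.1 can accommodate through a positive bound.

In a monotone population, $\mathbb E[Y\mid S=s]$ has a nondecreasing version $g:[0,1]\to[0,1]$. Fix one. Let $E$ consist of the atoms of $S$, together with those continuity points $s$ of $g$ for which $(s-\eta,s)$ and $(s,s+\eta)$ both have positive probability for every $\eta>0$. If $S$ takes finitely many values, $E$ is just its support.

For $r<r'$ in $E$, let $L_{rr'}$ be the line through $(r,g(r))$ and $(r',g(r'))$. Define
$$g^+(s)=\min\Big\{1,\inf_{s\le r<r'}L_{rr'}(1)\Big\},\qquad g^-(s)=\max\Big\{0,\sup_{r<r'\le s}L_{rr'}(0)\Big\},$$
with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

**Theorem 3.4.** *Fix the law of $(Y,S)$ of a monotone population. The disparities of all monotone populations with this law form exactly the interval $[\delta_W,\delta_W+\Gamma]$, where*
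$$\Gamma=\frac1v\,\mathbb E\min\big\{S\,(g^+(S)-g(S)),\ (1-S)(g(S)-g^-(S))\big\}.$$
*Hence the bias of weighting ranges exactly over $[-\Gamma,0]$, and that of thresholding over $[\delta_q-\delta_W-\Gamma,\ \delta_q-\delta_W]$.*

Replacing $g^+$ by $1$ and $g^-$ by $0$ recovers the unrestricted upper bound of [5, 11].

The gain can be total. Let $S$ be uniform, with $g=0.4$ below $\frac12$ and $g=0.6$ above. Then $\delta_q=0.2$ for every $q$, and the interval of [8] is $[0.1,0.3]$. But $g^+=g$ almost surely, so a monotone population must have $\delta=0.1$.

This example also warns against plugging in an estimate of $g$, since a step function fit can make $\Gamma$ vanish. We instead optimize over all fits close to the data, following the idea of Donoho [4].

Given $N$ observations and $\varepsilon>0$, call a pair $(g_a,g_b)$ as above *feasible* if
$$\max_t\Big|\frac1N\sum_{i:\,S_i\le t}\big(Y_i-S_ig_a(S_i)-(1-S_i)g_b(S_i)\big)\Big|\le\varepsilon .$$
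Two linear programs give the range, over feasible pairs, of
$$\tilde\delta=\frac{\sum_iS_ig_a(S_i)}{\sum_iS_i}-\frac{\sum_i(1-S_i)g_b(S_i)}{\sum_i(1-S_i)} .$$
Let $I_N$ be this range widened on each side by $\varepsilon/(\bar S(1-\bar S))$, where $\bar S$ is the sample mean. Set $I_N=[-1,1]$ if no pair is feasible or $\bar S\in\{0,1\}$.

**Corollary 3.5.** *In every monotone population, $\mathbb P(\delta\in I_N)\ge1-6e^{-2N\varepsilon^2}$. With $\varepsilon=\sqrt{(\log N)/N}$, the endpoints of $I_N$ converge almost surely to $\delta_W$ and $\delta_W+\Gamma$.*

### 3.4 Choice of threshold

We now ask what can be guaranteed before any outcome is seen. The following quantities depend only on the law of $S$:
$$\kappa_q=\mathbb P(A=a\mid\hat A=a)+\mathbb P(A=b\mid\hat A=b)-1,\qquad R^2=\operatorname{Var}(S)/v,$$
$$J_q=\min_{u\in\{a,b\}}\big[\mathbb P(\hat A=u\mid A=u)-\mathbb P(\hat A=u\mid A\ne u)\big].$$
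Here $\kappa_q$ is the classical attenuation factor for misclassification unrelated to the outcome [1, 12], and $J_q$ is the smaller of two Youden indices [19].

Define the *distortion* of an estimator as the least ratio $c_2/c_1$, with $c_1>0$, such that its limit lies in $[c_1\delta,c_2\delta]$ in every monotone population with the given law of $S$. It measures the error that no rescaling can remove.

**Theorem 3.6.** *Fix the law of $S$. Every monotone population satisfies*
$$\kappa_q\,\delta\ \le\ \delta_q\ \le\ \delta/J_q ,$$
*and every ratio $\delta_q/\delta\in[\kappa_q,1/J_q]$ occurs. The thresholded estimator therefore has distortion $1/(\kappa_qJ_q)$, and a threshold minimizes distortion if and only if it maximizes $\kappa_qJ_q$.*

*No estimator has distortion below $1/R^2$, and the weighted estimator attains this value. The thresholded estimator attains it only if $\delta_q$ is a fixed multiple of $\delta_W$ for all outcomes.*

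The range $[R^2,1]$ for $\delta_W/\delta$ is implicit in [8], and we include it as a benchmark. The bounds on $\delta_q$ explain why high thresholds err mostly upward. Since $\kappa_q\ge2q-1$, thresholding at $0.9$ can lose at most a fifth of the disparity. It can inflate the disparity by the factor $1/J_q$, which is large when few members of a class are classified.

## 4 Numerical results

All numbers below are population calculations for synthetic examples. Completions are listed by neighborhood so that attainment can be checked directly.

### 4.1 Two classes

In Example 2.4, $\delta_q=0.3$, $\delta_W=0.16$ and $\delta_L=0.375$.

| Assumptions | Exact range of $\delta$ | Bias of thresholding |
|---|---|---|
| None [11] | $[-2/15,\ 8/15]$ | $[-7/30,\ 13/30]$ |
| The four weak inequalities of [3] (Theorem 3.1) | $[-2/15,\ 1/5]$ | $[1/10,\ 13/30]$ |
| Nonnegative averaged covariances [8] | $[0.16,\ 0.375]$ | $[-0.075,\ 0.14]$ |
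| Those of Example 2.4 (Corollary 3.3) | $[0.16,\ 0.25]$ | $[0.05,\ 0.14]$ |
| Monotone (Theorem 3.4) | $[0.16,\ 0.20]$ | $[0.10,\ 0.14]$ |

The lower endpoints are attained by $x_a=(0,0.2,0.6)$ and $x_a=p_am$. The upper endpoints of the second, fourth and fifth rows are attained by $x_a=(0.04,0.38,0.63)$, $x_a=0.725\,p_a$ and $x_a=0.7\,p_a$.

Using different thresholds for the two classes can matter. Take $m=(0.1,0.1,1)$ instead, with only the $\Delta_2$ restrictions. The unrestricted upper bound is $2/3$, and $\inf_tW(t)=3/4$. The exact bound is $\Psi(0.1,1)=22/35$, which is below both. It is attained by $x_a=(1/14,0.1,0.9)$.

For uniform $S$, Theorem 3.6 gives $\kappa_q=q$ and $J_q=2q(1-q)$. At $q=0.8$, the ratio $\delta_q/\delta$ ranges over $[0.8,3.125]$. The optimal threshold is $2/3$, with distortion $27/8$, against $3$ for weighting. Bartlett [2] reached the same division into thirds from a variance criterion.

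### 4.2 Three classes

Take three equally large neighborhoods, dominated by classes $a$, $b$ and $c$ in turn. The dominant class has share $0.8$ and the others $0.1$ each. Let $m=(0.7,0.5,0.9)$ and $q=\frac12$. Assume $\Delta_2(a,q)\le0$ and $\Delta_2(b,q),\Delta_2(c,q)\ge0$.

Condition 1 says that the three means sum to $2.1$. The band rules $(\emptyset,(q,1],\emptyset)$ and $((0,q],(0,1],(q,1])$ give
$$0.8\mu(b)\ge0.3,\qquad 0.2\mu(a)+\mu(b)+0.8\mu(c)\ge1.3 .$$
Hence $\delta\le23/60$. In units of $1/600$, equality holds for $x_a=(364,60,31)$, $x_b=(0,180,45)$ and $x_c=(56,60,464)$.

Without the restriction on $c$, we could take $x_a=(420,60,45)$ and $x_c=(0,60,450)$, which gives $\delta=1/2$. An assumption about a third class thus changes the exact range for the pair $(a,b)$.

## 5 Conclusions

The bias terms of Chen et al. are constrained jointly by the observed data, and band rules describe exactly what bounds on them imply. This turns their decomposition into a complete answer about the sign and size of the bias, for any number of classes. For monotone populations the answer has a closed form and can be estimated with finite-sample coverage. The best threshold in that setting depends only on the proxy.

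All our results assume, as [3] does, that the proxy probabilities are correct. The restrictions on the bias terms can be refuted by the data but not confirmed by them. The monotone results and the confidence interval are proved only for two classes.

## Appendix A. Proofs for Section 3

### Proof of Theorem 3.1

Let $\mathcal X$ be the set of $x\in L^2(\mathbb P_Z)^K$ with $l_u\le x_u\le h_u$ and $\sum_ux_u=m$. Since $x_u=0$ where $p_u=0$, we have $X_u(0)=\mathbb Ex_u$. Thus $\mu\in\mathcal M$ if and only if some $x\in\mathcal X$ satisfies
$$X_u^-(t)\le X_u(t)\le X_u^+(t)\quad\text{for all }u\text{ and }t\in[0,1].\tag{3}$$

*Necessity.* Conditions 1 and 2 are immediate. For every band rule and every $x\in\mathcal X$,
$$\sum_{u:\,p_u\in B_u}x_u\ \ge\ \max\Big\{\sum_{u:\,p_u\in B_u}l_u,\ m-\sum_{u:\,p_u\notin B_u}h_u\Big\}.\tag{4}$$
The left side has expectation $\sum_{u,k}[X_u(s_{uk})-X_u(t_{uk})]$, which is at most $C(B,\mu)$ by (3).

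*Sufficiency.* The set $\mathcal X$ is closed, bounded and convex, hence weakly compact. It is nonempty because $\sum l_u\le m\le\sum h_u$. Each constraint in (3) is weakly closed. It therefore suffices to satisfy (3) on an arbitrary finite grid $0=t_0<\dots<t_n=1$.

Define two sets of arrays $y=(y_{uj})$, with $1\le j\le n$:

- $\mathcal C$ consists of the arrays $y_{uj}=\mathbb E[x_u\mathbb I(t_{j-1}<p_u\le t_j)]$ with $x\in\mathcal X$. It is compact and convex.
- $\mathcal D$ consists of the arrays $y_{uj}=\xi_{u,j-1}-\xi_{uj}$ with real $\xi_{uj}\in[X_u^-(t_j),X_u^+(t_j)]$ for $0\le j\le n$. It is a polyhedron, and is nonempty by condition 2.

At a common point, $\xi_{un}=0$ forces $\xi_{uj}=X_u(t_j)$, which is (3) on the grid. Suppose that there is no common point. Strict separation gives $w$ with
$$\min_{\mathcal C}\langle w,y\rangle>\sup_{\mathcal D}\langle w,y\rangle.\tag{5}$$
By condition 1, $\sum_{u,j}y_{uj}=\mathbb EY$ on both sets. We may therefore add a constant to $w$ and assume $w\ge0$.

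Let $w_u(\cdot)$ equal $w_{uj}$ on $(t_{j-1},t_j]$ and $0$ at $0$. For $\lambda>0$, the sets $B_u^\lambda=\{w_u>\lambda\}$ form a band rule. We express both sides of (5) through these rules.

For the right side, put $w_{u0}=w_{u,n+1}=0$. Summation by parts gives $\langle w,y\rangle=\sum_u\sum_{j=0}^n(w_{u,j+1}-w_{uj})\xi_{uj}$ on $\mathcal D$. With the convention $0\cdot\infty=0$,
$$\sup_{\mathcal D}\langle w,y\rangle=\sum_u\sum_{j=0}^n\big[(w_{u,j+1}-w_{uj})_+X_u^+(t_j)-(w_{uj}-w_{u,j+1})_+X_u^-(t_j)\big].$$
No summand equals $-\infty$. The point $t_j$ is a left endpoint of a component of $B_u^\lambda$ exactly when $w_{uj}\le\lambda<w_{u,j+1}$. It is a right endpoint exactly when $w_{u,j+1}\le\lambda<w_{uj}$. Hence the supremum equals $\int_0^\infty C(B^\lambda,\mu)\,d\lambda$.

For the left side, construct $x$ separately at each value of $Z$. Start from $x_u=l_u$. Distribute the remaining mass $m-\sum l_u$ among the classes in increasing order of $w_u(p_u)$, filling each to $h_u$ before moving on. Break ties in a fixed order. The result is measurable and lies in $\mathcal X$.

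For each $\lambda$, the classes with $p_u\notin B_u^\lambda$ come first in this order. Either they are all full, or all the other classes remain at $l_u$. In both cases (4) is an equality for $B^\lambda$. Therefore
$$\min_{\mathcal C}\langle w,y\rangle\le\mathbb E\sum_uw_u(p_u)x_u=\int_0^\infty\Phi(B^\lambda)\,d\lambda\le\int_0^\infty C(B^\lambda,\mu)\,d\lambda,$$
where the last step is condition 3. This contradicts (5).

*The last assertion.* Rules with $C(B,\mu)=+\infty$ impose nothing. Finiteness requires a lower bound in (R2) at each interior left endpoint of $B_u$, and an upper bound at each interior right endpoint. In each of the three stated cases, only the stated sets remain. ∎

### Proof of Corollary 3.2

Each $\Delta_j(u,t)$ is a continuous affine function of $x\in\mathcal X$. The admissible completions thus form a weakly compact convex set, and $\mathcal M$ is its image under a continuous linear map. This gives the first assertions.

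For the criterion, sufficiency is clear. For necessity, work in the hyperplane of condition 1, which has dimension $K-1$. Each inequality in conditions 2 and 3 defines a closed convex set there, because the finite $X_u^+(t)$ are concave in $\mu$ and the finite $X_u^-(t)$ are convex.

Let $H$ be the compact convex subset of the hyperplane where $\mu\in[0,1]^K$ and $\mu(a)-\mu(b)\ge\delta_q$. By assumption $H\cap\mathcal M=\emptyset$. By compactness and Helly's theorem, at most $K$ sets, chosen from $H$ and the sets defined by the inequalities, have empty intersection. One of them is $H$, since all the others contain $\mathcal M\ne\emptyset$. ∎

### Proof of Corollary 3.3

Class $a$ has only upper bounds and class $b$ only lower bounds. Condition 2 is thus vacuous, and condition 3 reduces to
$$\Phi(s,r)\le\pi_aF(s)\mu(a)+\pi_bG(r)\mu(b),\qquad s,r\in[0,1].$$
At a threshold where $\Delta_2$ is undefined, the band almost surely acts as $\emptyset$ or $(0,1]$. Including such thresholds only repeats an inequality.

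Condition 1 gives $\mu(a)=\mathbb EY+\pi_b\delta$ and $\mu(b)=\mathbb EY-\pi_a\delta$. The inequality then reads $\delta\le\Psi(s,r)$ if $G(r)>F(s)$, and $\delta\ge\Psi(s,r)$ if $G(r)<F(s)$. If $G(r)=F(s)$, it does not involve $\delta$, and it holds because $\mathcal M\neq\emptyset$. This proves the formulas.

The restrictions say that $\operatorname{Cov}(Y,\mathbb I(S>t)\mid A=a)\ge0$ and $\operatorname{Cov}(Y,\mathbb I(S\ge r)\mid A=b)\ge0$. Letting $r\downarrow t$ gives the first form for class $b$ as well. By the law of total covariance,
$$\operatorname{Cov}(Y,\mathbb I(S>t))\ge\delta\operatorname{Cov}(\mathbb I(A=a),\mathbb I(S>t))=\delta\operatorname{Cov}(S,\mathbb I(S>t)).$$
Thus $\delta\le W(t)$.

Since $S=\int_0^1\mathbb I(S>t)\,dt$, the slope $\delta_L$ is a weighted average of the $W(t)$; compare [18]. If $\inf_tW(t)=\delta_L$, the function $t\mapsto\operatorname{Cov}(Y-\delta_LS,\mathbb I(S>t))$ is nonnegative, right-continuous and has integral zero. It then vanishes identically, so $\mathbb E[Y-\delta_LS\mid S]$ is constant. ∎

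### Proof of Theorem 3.4

The set $E$ omits from the support of $S$ only countably many points, none of them atoms. So $\mathbb P(S\in E)=1$. Any nondecreasing version of $\mathbb E[Y\mid S=s]$ equals $g$ on $E$. This is clear at atoms, and follows at other points by squeezing from both sides.

To a monotone population attach the lines $\ell_s(t)=tg_a(s)+(1-t)g_b(s)$. They have nonnegative slopes, and $\ell_r\le\ell_s$ on $[0,1]$ for $r<s$. Hence $s\mapsto\ell_s(s)$ is a nondecreasing version of the regression, and equals $g$ on $E$. Applying (2) with $Z=S$ gives
$$v(\delta-\delta_W)=\mathbb E\,\gamma(S),\qquad \gamma(s)=s(g_a(s)-g(s))=(1-s)(g(s)-g_b(s))\ge0\quad(s\in E).\tag{6}$$

*Upper bound.* Take $r<r'$ in $E$. We have $\ell_r(r)=g(r)$ and $\ell_r(r')\le g(r')$, so $g_a(r)=\ell_r(1)\le L_{rr'}(1)$. Likewise $g_b(r')\ge L_{rr'}(0)$. Monotonicity gives $g_a\le g^+$ and $g_b\ge g^-$ on $E$. Then (6) yields $0\le\delta-\delta_W\le\Gamma$.

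*Attainment.* The functions $g^\pm$ are nondecreasing, and $0\le g^-\le g\le g^+\le1$ on $E$. We now construct new lines. For $s\in E\cap(0,1)$, let $\ell_s$ be the steepest line through $(s,g(s))$ with
$$\ell_s(1)\le g^+(s),\qquad \ell_s(0)\ge g^-(s).\tag{7}$$
Its slope is nonnegative, and at least one inequality in (7) is tight. For $s\in E\cap\{0,1\}$, let $\ell_s$ be constant at $g(s)$, which also satisfies (7). Comparing with $L_{rs}$ shows that
$$\ell_r(s)\le g(s),\qquad \ell_s(r)\ge g(r)\qquad\text{for }r\le s\text{ in }E.\tag{8}$$

We claim that $\ell_r(1)\le\ell_s(1)$ for $r<s$ in $E$. Suppose instead that $\eta=\ell_r(1)-\ell_s(1)>0$. Then $s<1$ by (8). Also $r>0$, because $r=0$ would give $\ell_r(1)=g(0)\le g(s)\le\ell_s(1)$.

Since $\ell_s(1)<g^+(r)\le g^+(s)$, the second inequality in (7) is tight at $s$. The affine function $\ell_s-\ell_r$ is nonnegative at $s$ and negative at $1$, so it is positive at $0$. Consequently
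$$g^-(s)=\ell_s(0)>\ell_r(0)\ge g^-(r)\ge0 .$$
There are therefore chords $L_n=L_{t_nt_n'}$, with $t_n<t_n'\le s$, such that $g^-(r)<L_n(0)$ and $L_n(0)\to\ell_s(0)$. Necessarily $t_n'>r$.

We may also assume $t_n\ge r$. Indeed, suppose $t_n<r$. If $g(r)\le L_n(r)$, then $L_n(0)\le L_{t_nr}(0)\le g^-(r)$, which is false. So $g(r)>L_n(r)$. Then $L_{rt_n'}(0)\ge L_n(0)$, and we can replace $t_n$ by $r$.

Now $L_n(1)\ge g^+(r)\ge\ell_r(1)$. The affine functions $f_n=\ell_s-L_n$ thus satisfy $f_n(1)\le-\eta$ and $f_n(0)\to0$. Hence, for large $n$,
$$f_n(t_n')=(1-t_n')f_n(0)+t_n'f_n(1)\le|f_n(0)|-r\eta<0 .$$
This says that $\ell_s(t_n')<g(t_n')$, contrary to (8). The claim follows.

The construction is invariant under $(t,y)\mapsto(1-t,1-y)$, so also $\ell_r(0)\le\ell_s(0)$. Set $g_a(s)=\ell_s(1)$ and $g_b(s)=\ell_s(0)$ on $E$. Extend each function to $[0,1]$ by its supremum over $E\cap[0,s]$, taken as $0$ if that set is empty.

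This defines a monotone population with the given law of $(Y,S)$. By (6) and the tightness in (7), its disparity is $\delta_W+\Gamma$. The choice $g_a=g_b=g$ gives $\delta_W$, and mixtures give every value in between. ∎

### Proof of Corollary 3.5

We use Hoeffding's maximal inequality [9]. For $N$ independent centered variables, each confined to an interval of length one, some partial sum exceeds $N\varepsilon$ in absolute value with probability at most $2e^{-2N\varepsilon^2}$.

*Coverage.* Apply the inequality to $Y_i-g(S_i)$, conditionally on the scores and in their sorted order. Apply it also to $S_i(g_a(S_i)-\mu(a))$ and to $(1-S_i)(g_b(S_i)-\mu(b))$. With probability at least $1-6e^{-2N\varepsilon^2}$, all three bounds hold. The true pair is then feasible and, if $0<\bar S<1$, it satisfies $|\tilde\delta-\delta|\le\varepsilon/\bar S+\varepsilon/(1-\bar S)$. Hence $\delta\in I_N$.

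*Convergence.* The widening tends to zero almost surely. The two extreme pairs of Theorem 3.4 have regression $g$ on $E$. By Borel–Cantelli they are eventually feasible, and by the strong law their values of $\tilde\delta$ tend to the two endpoints.

Conversely, work on the almost sure event where the empirical distribution function of $(Y,S)$ converges uniformly. There, sample averages of functions of $S$ converge uniformly over any class with bounded total variation.

Take feasible pairs along a subsequence on which $\tilde\delta\to d$. By Helly's selection theorem, a further subsequence converges pointwise to nondecreasing functions $g_a^*\ge g_b^*$. Uniform convergence and dominated convergence give
$$\mathbb E\big[(Y-Sg_a^*(S)-(1-S)g_b^*(S))\,\mathbb I(S\le t)\big]=0\quad\text{for all }t.$$
The limit pair therefore defines a monotone population with the given law of $(Y,S)$. The same two convergence arguments show that its disparity is $d$. So $d\in[\delta_W,\delta_W+\Gamma]$ by Theorem 3.4. ∎

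### Proof of Theorem 3.6

Let $U_1=\{S>q\}$ and $U_2=\{S\ge1-q\}$, with probabilities $0<\tau_1\le\tau_2<1$. For bounded $V$, define
$$T(V)=\mathbb E[V\mid U_1]-\mathbb E[V\mid U_2^c]=\operatorname{Cov}\Big(V,\ \frac{\mathbb I(U_1)}{\tau_1}+\frac{\mathbb I(U_2)}{1-\tau_2}\Big).$$
Then $\delta_q=T(Y)=T(g(S))$ and $\kappa_q=T(S)>0$.

*Lower bound.* Two nondecreasing functions of one variable have nonnegative covariance. For bounded nondecreasing $f$, conditioning on $A$ therefore gives
$$\operatorname{Cov}(Y,f(S))\ge\delta\operatorname{Cov}(S,f(S)).\tag{9}$$
Hence $\delta_q\ge\kappa_q\delta$. Equality holds for $Y=\mathbb I(A=a)$, where $\delta=1$.

*Upper bound.* Let $Q$ be the decreasing rearrangement of $S$ on $(0,1)$, and let $D(\tau)=\int_0^\tau(Q-\pi_a)$. The function $D$ is concave and vanishes at $0$ and $1$. It is positive in between because $S$ is nonconstant.

For an event $U$ of the form $\{S>t\}$ or $\{S\ge t\}$, with probability $\tau$,
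$$\operatorname{Cov}(\mathbb I(U),S)=D(\tau),\qquad T(\mathbb I(U))=\min\Big\{\frac{\tau}{\tau_1},\ 1,\ \frac{1-\tau}{1-\tau_2}\Big\}.$$
Since $\operatorname{Cov}(\mathbb I(U),S)=\operatorname{Cov}(\mathbb I(U),\mathbb I(A=a))$, we have $vJ_q=\min\{D(\tau_1),D(\tau_2)\}>0$. Concavity of $D$ on $[0,\tau_1]$, $[\tau_1,\tau_2]$ and $[\tau_2,1]$ gives
$$vJ_q\,T(\mathbb I(U))\le\operatorname{Cov}(\mathbb I(U),S).\tag{10}$$

Integrating (10) over the level sets of $g$ gives $J_q\delta_q\le\delta_W$, and $\delta_W\le\delta$ by (6). Equality holds for $Y=\mathbb I(U_i)$ with $i$ minimizing $D(\tau_i)$, where $\delta_q=1$ and $\delta=J_q$. Mixtures of the two extreme populations give all intermediate ratios.

*Comparison with other estimators.* By (6), and (9) with $f(s)=s$, we have $R^2\delta\le\delta_W\le\delta$.

Consider $Y=\mathbb I(A=a)$, and $Y\sim\operatorname{Bernoulli}(S)$ drawn independently of $A$ given $Z$. Both populations are monotone and have the same law of $(Y,Z)$. Their disparities are $1$ and $R^2$. So every estimator has distortion at least $1/R^2$, and weighting attains it.

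Finally, integrating (10) over $U=\{S>t\}$ for $t\in[0,1]$ gives $\kappa_qJ_q\le R^2$. Equality forces equality in (10) for almost every $t$, and hence for every $t$ by right-continuity. The linear functionals $vJ_qT(\cdot)$ and $\operatorname{Cov}(\cdot,S)$ then agree on all bounded functions of $S$. That is, $J_q\delta_q=\delta_W$ for all outcomes. ∎
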